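\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Weak nets with margin: the optimal exponent and its threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-net with margin $\eta$ must meet every unit ball of mass at least $\eps$ once its radius is increased to $1+\eta$. In $\ell_p$, random sampling gives such a net with $O(\eps^{-1}\eta^{-\max\{2,p\}}\log(1/\eps))$ points. For $p\le2$, Alon, Hanneke, Moran, and Waknine showed that this power of $\eta$ is optimal for strong nets, whose points lie in the support of the distribution. They left open the case of weak nets, whose points may lie anywhere. We prove that the power is optimal for weak nets as well, for every $1\le p<\infty$: they can require $\Omega(\eps^{-1}\eta^{-\max\{2,p\}})$ points as soon as $\log(1/\eps)\ge\log^2(1/\eta)$.

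In Hilbert space, this quasi-polynomial condition is essentially necessary. For fixed small $\eps$, the optimal size is only $\Theta(1/\eta)$. For $\eps=\eta^\beta$ with $\beta\ge2$, it is $\eps^{-1}\eta^{-2+\widetilde\Theta(1/\beta)}$, up to a logarithmic factor. The exponent of the margin therefore depends on the mass threshold. The lower bound uses fractional covers, built from affine subspaces over finite fields, whose centers cannot be improved by moving them. The upper bound shows that such covers must be large, by reweighting an arbitrary bipartite graph so that its random walk becomes hypercontractive.
\end{abstract}

\section{Introduction}

Fix a probability distribution on a normed space, and call a unit ball \emph{heavy} if its mass is at least $\eps$. How many points does it take to meet all heavy balls? We may need $\lfloor1/\eps\rfloor$, since that many heavy balls can be disjoint. In Euclidean space of dimension $d$, a random sample of size $O((d/\eps)\log(1/\eps))$ is enough \cite{HW}. In infinite dimension, a finite bound becomes possible only if we allow a margin.

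Let $\mu$ be a probability distribution on $\ell_p$, and write $B(a,r)$ for the closed ball of radius $r$ around $a$. A set $E\subseteq\ell_p$ is an \emph{$\eps$-net with margin $\eta$} if, for every $a\in\ell_p$,
\[
\mu(B(a,1))\ge\eps\quad\Longrightarrow\quad E\cap B(a,1+\eta)\ne\emptyset .
\]
The net is \emph{strong} if $E\subseteq\supp\mu$. When no such restriction is imposed, it is \emph{weak}. Let $W_p(\eps,\eta)$ be the least $m$ such that every distribution on $\ell_p$ has a weak net of size at most $m$. Equivalently, this is the number of balls of radius $1+\eta$ needed, in the worst case, to cover a set that has a fractional cover by unit balls of total weight $1/\eps$.

\paragraph{Strong nets.}
Balls with a margin form a partial concept class in the sense of \cite{AHHM}. Bourneuf, Charbit, and Thomass\'e \cite{BCT} proved an $\eps$-net theorem for such classes. Ivanov, Jung, and Nasz\'odi \cite{IJN} showed that the relevant VC dimension in $\ell_p$ has order $\eta^{-\bar p}$, where
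\[
\bar p=\max\{2,p\}.
\]
Together, these results give strong nets of size
\begin{equation}\label{eq:known}
O_p\Bigl(\frac1{\eps\,\eta^{\bar p}}\log\frac1\eps\Bigr).
\end{equation}
In their work on uniform convergence, Alon, Hanneke, Moran, and Waknine \cite{AHMW} gave a direct proof of \eqref{eq:known} for Hamming space and for $p\le2$. They also proved a lower bound of $\Omega(1/(\eps\eta^2))$. In Hamming space, their lower bound applies to weak nets and holds for every small $\eps$. In $\ell_p$, they obtain it for strong nets only. They note that the argument does not extend to weak nets, and they ask for the optimal size of margin nets for balls in $L_p$.

\paragraph{Weak nets.}
There is a geometric reason to expect weak nets to be smaller. For $p>1$, the midpoint of two well-separated points of a ball lies deep inside it. A weak net can use such midpoints to create additional margin, so a lower bound has to defeat every way of moving the points of the distribution.

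The best lower bound for $W_2$ that we can extract from earlier work is $\Omega(1/(\eps\eta))$. It follows from the bound for halfspaces in \cite{AHMW}, by approximating halfspaces with large balls. Lower bounds for weak nets with respect to all convex sets, such as those in \cite{IK}, concern a much larger family of ranges. Thus, even in Hilbert space, the exponent of $1/\eta$ could have been anywhere between $1$ and $2$.

\paragraph{Our contribution.}
We determine the exponent for every $p$. In Hilbert space, we also determine how small $\eps$ has to be for this exponent to appear.

\begin{theorem}[Main result]\label{thm:main}
Let $\eps,\eta\in(0,1/2]$, and put $\beta=\max\bigl\{2,\frac{\log(1/\eps)}{\log(1/\eta)}\bigr\}$.
\begin{enumerate}
\item[(i)] For every $1\le p<\infty$, there are $c_p,C_p>0$, depending only on $p$, such that
\[
W_p(\eps,\eta)\ \ge\ \frac{c_p}{\eps}\Bigl(\frac1\eta\Bigr)^{\bar p-C_p/\beta}.
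\]
\item[(ii)] There are universal constants $c,C>0$ such that
\[
W_2(\eps,\eta)\ \le\ \frac{C}{\eps}\Bigl(\frac1\eta\Bigr)^{2-c/(\beta\log\beta)}\log\frac1{\eps\eta}.
\]
\end{enumerate}
\end{theorem}

By part (i), every bound of the form $\eps^{-1-o(1)}\eta^{-\kappa}$ must have $\kappa\ge\bar p$, even for weak nets. By part (ii), the bound \eqref{eq:known} can nevertheless be improved by a polynomial factor in Hilbert space whenever $\eps$ is polynomial in $\eta$. The transition takes place at a quasi-polynomial value of $\eps$.

\begin{corollary}[The threshold]\label{cor:threshold}
If $\log(1/\eps)\ge\log^2(1/\eta)$, then $W_p(\eps,\eta)=\Omega_p(1/(\eps\eta^{\bar p}))$ for every $1\le p<\infty$. On the other hand, there is a universal $c>0$ such that, as $\eta\to0$,
\[
\log\frac1\eps\le\frac{c\log^2(1/\eta)}{(\log\log(1/\eta))^2}
\quad\Longrightarrow\quad
W_2(\eps,\eta)=o\Bigl(\frac1{\eps\eta^2}\Bigr).
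\]
\end{corollary}

At the threshold, our lower bound matches \eqref{eq:known} up to a factor $\log^2(1/\eta)$. We do not settle whether the factor $\log(1/\eps)$ in \eqref{eq:known} is necessary.

Section~\ref{sec:tools} presents the tools and their relation to earlier work. Section~\ref{sec:overview} outlines the two halves of the argument, and Section~\ref{sec:proofs} contains the proofs.

\section{Technical contributions}\label{sec:tools}

We use three tools. The first drives the lower bound, and the other two drive the upper bound.

\subsection{Rigid fractional covers}

To prove a lower bound for weak nets, we need a point set for which the useful centers are known in advance. Let $q\ge2$ be an integer and $b>0$. A \emph{$(q,b)$-system of degree $\Delta\ge1$} is a bipartite graph on two finite subsets $A,Y$ of a Euclidean space in which every $a\in A$ has $\Delta$ neighbors and the following conditions hold.
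\begin{enumerate}
\item[(S1)] $\|a\|^2=qb$ for $a\in A$, and $\|y\|^2=b$ for $y\in Y$.
\item[(S2)] Distinct points of $Y$ have inner product at most $b/2$. So do any two points of $A$ with no common neighbor.
\item[(S3)] For each $y\in Y$, the vectors $a-y$, where $a$ ranges over the neighbors of $y$, are orthogonal to $y$ and have pairwise nonpositive inner products.
\end{enumerate}
Adjacent points are at squared distance $(q-1)b$. The next lemma says that a ball of slightly larger radius, wherever it is centered, contains little more than the neighborhood of a single $y$.

\begin{lemma}[One neighborhood per ball]\label{lem:rigid}
In a $(q,b)$-system of degree $\Delta$, for every point $z$ of the space there is $y(z)\in Y$ such that at most $250q^2\Delta$ points $a\in A$ satisfy $\|a-z\|^2\le(q-0.9)b$ and are not adjacent to $y(z)$.
\end{lemma}

We apply this lemma to the inclusion graph of affine subspaces of two consecutive dimensions. In that setting it is a robust form of the classical description of cliques in the Grassmann graph. Inclusion graphs of sets were used to build hard clustering instances by Cohen-Addad, Karthik, and Lee \cite{CKL}, and the expansion of the Grassmann graph is studied in \cite{KMS}. Our analysis does not use results from these papers.

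\subsection{Nets for nearly flat neighborhoods}

The factor $1/\eta^2$ in \eqref{eq:known} arises only when the mass inside a ball is spread over many directions. It improves when a good part of that mass lies near a subspace of low dimension, even if the subspace depends on the ball.

\begin{lemma}[Nearly flat neighborhoods]\label{lem:flat}
Let $\mu$ be a finitely supported distribution on a Hilbert space. Let $r,\delta\in(0,1]$, $\tau,\gamma>0$, and $d\ge0$. Suppose that for each point $a$ of a set $A$ there is an affine subspace $V_a$ of dimension at most $d$ with
\[
\mu\bigl\{y:\ \|a-y\|\le r,\ \dist(y,V_a)^2\le\tau\bigr\}\ge\delta .
\]
Then there is a set $E\subseteq\supp\mu$ of size
\[
|E|\le\frac C\delta\Bigl(1+d+\frac\tau{\gamma^2}\Bigr)\log\frac e\delta
\]
such that $\dist(a,E)^2\le r^2+\gamma$ for every $a\in A$.
\end{lemma}

Taking $V_a=\{a\}$ and $\tau=1$ recovers \eqref{eq:known} for $p=2$. Applying the lemma to midpoints shows that, for fixed $\eps$, weak nets are polynomially smaller than strong nets.

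\begin{theorem}[Fixed mass threshold]\label{thm:fixed}
For $1<p\le2$ and $\eps,\eta\in(0,1/2]$,
\[
W_p(\eps,\eta)\le\frac{C_p}{\eps^2\,\eta^{2-p/2}}\log\frac1\eps .
\]
Moreover, $W_2(\eps,\eta)\ge c/(\eps\eta)$ for $\eps\le1/8$. Hence $W_2(\eps,\eta)=\Theta_\eps(1/\eta)$ for every fixed $\eps\le1/8$.
\end{theorem}

In particular, the Hamming lower bound of \cite{AHMW}, which holds for fixed $\eps$, is false for weak nets in $\ell_p$ whenever $1<p\le2$. It would be interesting to find the exact exponent for fixed $\eps$ for the other values of $p>1$. Table~\ref{tab:bounds} collects the bounds in Hilbert space.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference}&\textbf{Nets}&\textbf{Range}&\textbf{Size}\\
\midrule
\cite{BCT,IJN,AHMW}&strong&all $\eps$&$O(\eps^{-1}\eta^{-2}\log(1/\eps))$\\
\cite{AHMW}&strong&all small $\eps$&$\Omega(\eps^{-1}\eta^{-2})$\\
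Implicit in \cite{AHMW}&weak&all small $\eps$&$\Omega(\eps^{-1}\eta^{-1})$\\
This work&weak&fixed small $\eps$&$\Theta(\eta^{-1})$\\
This work&weak&$\eps=\eta^\beta$, $\beta\ge2$&$O(\eps^{-1}\eta^{-2+c/(\beta\log\beta)}\log(1/\eps))$\\
This work&weak&$\eps=\eta^\beta$, $\beta\ge2$&$\Omega(\eps^{-1}\eta^{-2+C/\beta})$\\
This work&weak&$\eps\le\eta^{\log(1/\eta)}$&$\Omega(\eps^{-1}\eta^{-2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case sizes of $\eps$-nets with margin $\eta$ for unit balls in Hilbert space.}
\label{tab:bounds}
\end{table}

\subsection{Reweighting to low threshold rank}

Let $\pi$ be a distribution on a finite product $A\times Y$, with marginals $\pi_A$ and $\pi_Y$. Define $P:L_2(\pi_Y)\to L_2(\pi_A)$ by $Pg(a)=\Ex_\pi[g(y)\mid a]$. The \emph{two-step operator} of $\pi$ is $Q=P^*P$. It is a Markov operator with eigenvalues in $[0,1]$. The number of eigenvalues that are at least $\lambda$ is its \emph{$\lambda$-threshold rank}.

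If $\pi\le M\,\pi_A\otimes\pi_Y$, then $\tr Q\le M$, and the threshold rank can be as large as $M$. We reduce it to a small power of $M$ while changing the transition probabilities by a small power of $M$.

\begin{theorem}[Hypercontractive reweighting]\label{thm:reweight}
Let $\rho$ be a distribution on a finite set $A\times Y$ with $\rho\le M\,\rho_A\otimes\rho_Y$. Let $T\ge2$ and $L=M^{1/T}$. There is a distribution $\pi$, with $\supp\pi\subseteq\supp\rho$, such that
\[
\Ex_\pi\frac{\pi(y\mid a)}{\rho(y\mid a)}\le L,
\qquad
\Ex_\pi\frac{\pi(a\mid y)}{\rho(a\mid y)}\le L,
\]
and whose two-step operator has $\lambda$-threshold rank at most $L^2\lambda^{-4T\log_2T}$ for every $\lambda\in(0,1)$.
\end{theorem}

Passing to a part of a graph with low threshold rank is an idea of Arora, Barak, and Steurer \cite{ABS}. For small $\lambda$, the closest result is due to Hopkins, Schramm, and Trevisan \cite{HST}. They partition an $n$-vertex graph into parts of $\lambda$-threshold rank at most $n^{1/T}$, keeping a fraction $\lambda^{O(T^2)}$ of the edges. We allow weights instead of a partition, and the exponent of $\lambda$ becomes $O(T\log T)$. This is what brings the two parts of Theorem~\ref{thm:main} within a factor $\log\beta$ of each other in the exponent.

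The proof changes the measure by an extremizer of an operator norm, in the spirit of Lewis's change of density \cite{Lewis}. The link between hypercontractivity and the top eigenspace of a graph is developed in \cite{BBHKSZ}. We leave open whether the factor $\log\beta$ can be removed, and whether Theorem~\ref{thm:main}(ii) has an analogue for every $1<p<\infty$.

\section{Proof Overview}\label{sec:overview}

\subsection{Lower bound}

Consider $p=2$ and the field with two elements. Let $\mu$ be uniform on the indicator vectors $\one_H$ of the $(s-1)$-dimensional affine subspaces of $\mathbb F_2^{8s}$. For an affine subspace $U$ of dimension $s$, the vector $\one_U$ has about $k=2^s$ nearest points in the support, namely its hyperplanes. Their total mass $\eps$ is $2^{-O(s^2)}$.

Suppose that a weak net has at most $ck/\eps$ points. By Lemma~\ref{lem:rigid}, each of its points behaves like a single $\one_H$, apart from a negligible number of exceptional $U$. A typical $\one_U$ therefore has only $O(ck)$ net points nearby. All other net points are farther away by a constant factor.

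We now move the center $\one_U$ by a small constant fraction of the radius. The distant net points stay distant. The hyperplanes of $U$ span $k$ dimensions, whereas the nearby net points impose only $O(ck)$ constraints. We can thus make a constant fraction of the hyperplanes closer than every net point, by a relative amount of order $1/\sqrt k$. This gives $\eta\approx1/\sqrt k$, a lower bound of order $1/(\eps\eta^2)$, and $\log(1/\eps)=O(\log^2(1/\eta))$.

Over a field with $q$ elements, we lose a fixed power of $q$, but $\log(1/\eps)$ drops to $O(\log^2k/\log q)$. This gives the term $C_p/\beta$. For $p>2$, we exchange the roles of $U$ and $H$. The sets $U\setminus H$, for fixed $H$, are disjoint, and this is the geometry needed for the exponent $p$.

\subsection{Upper bound}

Call a heavy ball \emph{flat} if it has mass $\eps/2$ within squared distance $O(\lambda)$ of a subspace of dimension $O(1/\eta)$. Lemma~\ref{lem:flat} handles all flat balls and saves a factor $\lambda$ over \eqref{eq:known}.

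For the remaining balls, we construct a fractional cover of their centers at the smaller radius $\sqrt{1-2\lambda}$. This cover has larger weight, but it can be rounded with margin of order $\lambda$ instead of $\eta$. By the minimax theorem, it suffices to find one good center for each distribution over the remaining balls.

Given such a distribution, we reweight the incidence graph of centers $a$ and support points $y$ using Theorem~\ref{thm:reweight}. We then expand the map $y\mapsto y$ in eigenfunctions. The large eigenvalues contribute a vector in a fixed subspace of low dimension. Since the balls are not flat, the remainder $w(y)$ cannot be small. It is, however, almost uncorrelated with $a$. Subtracting half of it from $y$ therefore brings $y$ closer to its neighbors and produces the required center.

\section{Proofs}\label{sec:proofs}

Norms of vectors are not normalized, and logarithms are natural unless a base is shown. The constants $c,C$ are universal, the constants $c_p,C_p$ depend only on $p$, and their values may differ between occurrences. We write $x_+=\max\{x,0\}$.

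\subsection{Preliminaries}\label{sec:prelim}

By scaling, any fixed radius $r$ may replace the radius $1$, with enlarged radius $(1+\eta)r$. If a distribution and the centers under consideration use only a given set of coordinates, we may assume that the net does too, since deleting coordinates does not increase distances.

\begin{lemma}[Taking copies]\label{lem:copies}
Suppose that every weak $\eps_1$-net with margin $\eta$ for some finitely supported distribution on $\ell_p$ has at least $N$ points. Then $W_p(\eps,\eta)\ge\eps_1N/(2\eps)$ for all $\eps\le\eps_1$. In particular, $W_p(\eps,\eta)\ge1/(2\eps)$.
\end{lemma}

\begin{proof}
Mix $\lfloor\eps_1/\eps\rfloor\ge\eps_1/(2\eps)$ widely separated translates with equal weights. An $\eps$-net for the mixture contains disjoint $\eps_1$-nets for the translates. For the last claim, start from a point mass.
\end{proof}

For upper bounds with $1<p<\infty$, it suffices to treat a \emph{finite} set $A$ of centers of heavy balls. Indeed, suppose that every finite family of the enlarged balls can be met by $m$ points. Tychonoff's theorem then splits the whole family into $m$ classes with the finite intersection property. Closed balls are weakly compact, so each class has a common point. Once $A$ is finite, we may also take $\mu$ to be \emph{finitely supported}, by moving the mass of each cell of the Venn diagram of the balls $B(a,1)$ to one point of that cell.

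We use the following known results.
\begin{enumerate}
\item[(F1)] \emph{Nets for partial classes} (\cite[Theorem 18]{BCT}; see also \cite{AHMW}). Let $\mathcal F$ be a class of functions from a finite set to $\{-1,+1,\star\}$. Suppose that every set on which $\mathcal F$ realizes all $\pm1$ patterns has size at most $d$, where $d\ge1$. If a distribution $\mu$ satisfies $\mu(f=+1)\ge\delta$ for all $f\in\mathcal F$, then there are at most $C(d/\delta)\log(e/\delta)$ points on which no $f\in\mathcal F$ is identically $-1$.
\item[(F2)] \emph{Rounding} \cite{Spencer,LSV}. For all $x,g_1,\dots,g_m\in[-1,1]^N$ there is $\sigma\in\{-1,+1\}^N$ with $|\ip{\sigma-x}{g_i}|\le C_0\sqrt m$ for every $i$, where $C_0$ is universal.
\item[(F3)] \emph{Kashin's theorem} \cite{Kashin}. There is a universal $\kappa\in(0,1]$ such that every $\R^N$ has a subspace of codimension at most $N/8$ on which $\|v\|_1\ge\kappa\sqrt N\|v\|_2$.
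\item[(F4)] \emph{Schoenberg's embedding} \cite{Schoenberg}. For $1\le p\le2$ there is a map $\Psi$ from $\ell_p$ to a Hilbert space with $\|\Psi(x)-\Psi(y)\|^2=\|x-y\|_p^p$.
\item[(F5)] \emph{Uniform convexity} \cite{BCL}. For $1<p\le2$ and $\|x\|_p,\|y\|_p\le1$, we have $\|\frac{x+y}2\|_p^2\le1-\frac{p-1}4\|x-y\|_p^2$.
\end{enumerate}
We also use the elementary fact that an extreme point of the intersection of $[-1,1]^N$ with a linear subspace of codimension $j$ has at least $N-j$ coordinates equal to $\pm1$.

\subsection{Rigid covers from affine subspaces}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $A_z$ be the set of $a\in A$ with $\|a-z\|^2\le(q-0.9)b$. By (S1), this condition reads $2\ip za-\|z\|^2\ge0.9b$, which is preserved by averaging. Thus every average $v$ of points of $A_z$ satisfies
\begin{equation}\label{eq:avg}
\|v-z\|^2\le\|v\|^2-0.9b.
\end{equation}
We may assume that $A_z\neq\emptyset$. Take a maximal subset of $A_z$ in which no two points have a common neighbor, and let $j$ be its size. By \eqref{eq:avg} and (S2), its average satisfies $0.9b\le\|v\|^2\le qb/j+b/2$, so $j\le2.5q$. This subset has at most $2.5q\Delta$ neighbors in $Y$. By maximality, every point of $A_z$ is adjacent to one of them.

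Call $y\in Y$ \emph{popular} if it has at least $100q$ neighbors in $A_z$, and let $v$ be the average of $100q$ of them. By (S1) and (S3), $\|v-y\|^2\le0.01b$ and $\|v\|^2\le1.01b$. Hence \eqref{eq:avg} gives
\[
\|y-z\|\le(0.1+\sqrt{0.11})\sqrt b<\sqrt b/2 .
\]
Distinct points of $Y$ are at distance at least $\sqrt b$, so at most one is popular. Let $y(z)$ be that point, or any point of $Y$ if there is none. At most $2.5q\Delta\cdot100q$ points of $A_z$ are not adjacent to $y(z)$.
\end{proof}

Let $q$ be a prime power and $3\le s<n$. Let $\cU$ and $\cH$ be the families of affine subspaces of $\Fq^n$ of dimensions $s$ and $s-1$. Their members have sizes
\[
k=q^s\qquad\text{and}\qquad h=q^{s-1}.
\]
Each $U\in\cU$ contains $K$ members of $\cH$, and each $H\in\cH$ lies in $D$ members of $\cU$, where
\[
K=\frac{q(k-1)}{q-1}\in[k,2k],\qquad
D=\frac{q^{n-s+1}-1}{q-1}\in[q^{n-s},2q^{n-s}],\qquad K|\cU|=D|\cH|.
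\]
For fixed $H$, the sets $U\setminus H$ with $U\supset H$ are pairwise disjoint. Also, $|\cH|\le q^{ns}$ and $|\cU|\le q^{n(s+1)}$.

A point of $U$ lies in $(q^s-1)/(q-1)$ hyperplanes of $U$, and two distinct points lie in $(q^{s-1}-1)/(q-1)$ of them. These numbers differ by $h$, so
\begin{equation}\label{eq:frame}
\sum_{H\subset U}\ip{v}{\one_H}^2=h\|v\|_2^2
\qquad\text{for every }v\in\R^U\text{ with coordinate sum }0.
\end{equation}

The next two subsections prove the following proposition. Both constructions live in $\R^{\Fq^n}$ with the $\ell_p$ norm.

\begin{prop}\label{prop:lower}
For every $1\le p<\infty$ there is $c_p\in(0,1)$ with the following property. If $q$ is a prime power, $t\ge1$ is an integer, $\eps\le q^{-169t^2}$, and $\eta\le c_pq^{-2-t/\bar p}$, then
\[
W_p(\eps,\eta)\ge c_p\,q^{t-2}/\eps .
\]
\end{prop}

Since $W_p\ge1/(2\eps)$, we may assume in the proof that $q^{t-2}$ exceeds any prescribed constant depending on $p$.

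\subsection{The lower bound for $1\le p\le2$}

We first choose the direction in which the center will move. As in the Hamming lower bound of \cite{AHMW}, Spencer's theorem keeps this direction uncorrelated with the net. Here it must also correlate with many hyperplanes.

\begin{lemma}\label{lem:sign}
There are universal constants $c_0,c_1\in(0,1)$ such that the following holds for all sufficiently large $h$. For every $U\in\cU$ and all $g_1,\dots,g_m\in[-1,1]^U$ with $m\le c_1h$, there is $\sigma\in\{-1,+1\}^U$ such that
\[
|\ip\sigma{g_i}|\le c_0\sqrt h/25\qquad\text{for every }i,
\]
and $\ip\sigma{\one_{U\setminus H}}\le-c_0\sqrt h$ for at least $c_1h$ hyperplanes $H\subset U$.
\end{lemma}

\begin{proof}
Put $c_0=\kappa/8$, and choose $c_1\le\kappa^2/16$ with $C_0\sqrt{3c_1}\le\kappa/200$. Assume that $c_1h\ge1$.

For $x\in\R^U$, let $v(x)=(\ip x{\one_{U\setminus H}})_{H\subset U}\in\R^K$. Require that $x$ have coordinate sum zero, that $x$ be orthogonal to every $g_i$, and that $v(x)$ lie in the subspace from (F3). These conditions define a subspace of codimension at most $1+m+K/8\le k/2$. Let $x$ be an extreme point of its intersection with $[-1,1]^U$, and write $v=v(x)$. Then $\|x\|_2^2\ge k/2$. Since $v_H=-\ip x{\one_H}$, equation \eqref{eq:frame} gives
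\[
\bar v:=\|v\|_2/\sqrt K\ge\sqrt h/2.
\]

We have $\|v\|_1\ge\kappa K\bar v$, so the entries with $|v_H|\ge\kappa\bar v/2$ contribute at least $\kappa K\bar v/2$ to $\|v\|_1$. By Cauchy--Schwarz, there are at least $\kappa^2K/4$ such entries. After replacing $x$ by $-x$ if necessary, at least $\kappa^2K/8\ge\lceil c_1h\rceil$ hyperplanes satisfy $v_H\le-\kappa\sqrt h/4=-2c_0\sqrt h$.

Choose $\lceil c_1h\rceil$ of these hyperplanes. Apply (F2) to $x$, the vectors $g_i$, and the chosen vectors $\one_{U\setminus H}$. There are at most $3c_1h$ constraints, so each inner product changes by at most $\kappa\sqrt h/200=c_0\sqrt h/25$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower} for $p\le2$]
Take $s=t$ and $n=8s$, so that $D\ge k^7$. Let $\mu$ be uniform on $\{\one_H:H\in\cH\}$. Put $\theta=1/(100q)$, and define $u,w$ by $(1\pm\theta)^p=u\pm w$. Then $1\le u\le2$, and $\theta/2\le w\le3\theta$ by the mean value theorem. Set
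\[
\Gamma=h\theta^p+(k-h)u,\qquad r^p=\Gamma-c_0\theta\sqrt h/2,\qquad \eps_1=c_1h/|\cH| .
\]
For $U\in\cU$, $\sigma\in\{-1,+1\}^U$ (extended by zero), and $H\subset U$, we have
\begin{equation}\label{eq:distH}
\|\one_U+\theta\sigma-\one_H\|_p^p=\Gamma+w\ip\sigma{\one_{U\setminus H}}.
\end{equation}
Thus $\Gamma$ is the average over $\sigma$ of the left-hand side. By the triangle inequality,
\begin{equation}\label{eq:rbound}
r\le(k-h)^{1/p}+\theta k^{1/p},\qquad\text{and so}\qquad r^p\le2k.
\end{equation}

Let $E$ be any set of at most $N=c_1h|\cU|/(2D)$ points. We find a ball of radius $r$ and mass at least $\eps_1$ whose enlargement misses $E$.

\smallskip\noindent\emph{1. Choosing the subspace.}
Say that $U$ and $z$ are \emph{near} if $\|\one_U-z\|_p^p\le k-0.9h$. Let $\bar z$ be $z$ with its coordinates clipped to $[0,1]$. Since $p\le2$, nearness implies $\|\one_U-\bar z\|_2^2\le(q-0.9)h$.

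The sets $A=\{\one_U\}$ and $Y=\{\one_H\}$, with adjacency given by inclusion, form a $(q,h)$-system of degree $K$. Indeed, the intersections in (S2) have size at most $h/q$, and the vectors in (S3) have disjoint supports outside $H$. Lemma~\ref{lem:rigid}, applied to $\bar z$, gives $H(z)\in\cH$ that is contained in all but $250q^2K\le500k^2$ of the subspaces near $z$.

Call $U$ \emph{exceptional} for $z$ if it is near $z$ and either $H(z)\not\subset U$, or $|z_x|>k^{-2}$ for some $x\in U\setminus H(z)$. If $z$ is near some subspace, then $\|z\|_p^p\le4k$, so at most $4k^5$ coordinates satisfy $|z_x|>k^{-2}$. Each $x\notin H(z)$ lies in only one $U\supset H(z)$. Hence each $z$ has at most $504k^5$ exceptional subspaces.

Draw $U\in\cU$ uniformly. It is exceptional for some $z\in E$ with probability at most $504k^5N/|\cU|\le252/k<1/2$. The expected number of $z\in E$ with $H(z)\subset U$ is at most $ND/|\cU|=c_1h/2$. By Markov's inequality, we can fix a subspace $U$ that is exceptional for no point of $E$ and is near at most $c_1h$ of them.

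\smallskip\noindent\emph{2. Moving the center.}
Consider $a=\one_U+\theta\sigma$ with $\sigma\in\{-1,+1\}^U$. Let $z\in E$ be near $U$, and write $H=H(z)$. For $x\in U\setminus H$, convexity and $|z_x|\le k^{-2}$ give
\[
|a_x-z_x|^p\ge u+w\sigma_x-3k^{-2}.
\]
For $x\in H$, let $\zeta_x$ be $z_x-1$ clipped to $[-\theta,\theta]$. Then
\[
|a_x-z_x|^p\ge(\theta-\sigma_x\zeta_x)^p\ge\theta^p-p\theta^{p-1}\zeta_x\sigma_x .
\]
In both cases, the coefficient of $\sigma_x$ has absolute value at most $3\theta$. Summing over $x\in U$, we obtain a vector $g_z\in[-1,1]^U$, independent of $\sigma$, with
\[
\|a-z\|_p^p\ge\Gamma+3\theta\ip\sigma{g_z}-3/k.
\]
Choose $\sigma$ by applying Lemma~\ref{lem:sign} to these vectors. By \eqref{eq:distH} and $w\ge\theta/2$, the ball $B(a,r)$ contains at least $c_1h$ support points. Its mass is therefore at least $\eps_1$.

\smallskip\noindent\emph{3. The enlarged ball misses the net.}
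The ratio of $3/k$ to $\theta\sqrt h$ is $300h^{-3/2}$. So, for large $h$, every $z\in E$ near $U$ satisfies
\[
\|a-z\|_p^p\ge r^p+\Bigl(\frac12-\frac3{25}\Bigr)c_0\theta\sqrt h-\frac3k
\ge r^p+\frac{c_0\theta\sqrt h}4
\ge r^p\Bigl(1+\frac{c_0}{800}\,q^{-(s+3)/2}\Bigr).
\]
Now let $z$ not be near $U$. The derivative of $x^{1/p}$ on $(0,1]$ is at least $1/2$, so
\[
(k-0.9h)^{1/p}-(k-h)^{1/p}\ge k^{1/p}/(20q)=5\theta k^{1/p}.
\]
Since $\|a-\one_U\|_p=\theta k^{1/p}$, inequality \eqref{eq:rbound} gives $\|a-z\|_p\ge r+3\theta k^{1/p}\ge(1+\theta)r$.

In both cases $\|a-z\|_p>(1+\eta)r$, provided that $\eta\le cq^{-2-s/2}$ for a small universal $c$. Thus every $\eps_1$-net with margin $\eta$ has more than $N$ points. Finally,
\[
\eps_1\ge\frac1{|\cH|}\ge q^{-8s^2},\qquad
\eps_1N=\frac{c_1^2h^2}{2K}\ge\frac{c_1^2}4\,q^{s-2},
\]
and Lemma~\ref{lem:copies} completes the proof.
\end{proof}

\subsection{The lower bound for $p>2$}

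Clipping no longer compares $\ell_p$ distances with Euclidean ones in the direction we need. The following substitute is designed to be an equality at $z=1$.

\begin{lemma}\label{lem:compare}
Let $p,q\ge2$ and $w=(q-1)^{1/(p-1)}$. For every $z\in\R$ there is $\bar z\in\R$ such that
\[
|z|^p\ge\bar z^2\qquad\text{and}\qquad|1+w-z|^p-w^p\ge(q-\bar z)^2-(q-1)^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi=\frac p2(z-1)$, and let $\bar z$ be $1+\xi$ clipped to $[0,q]$. The convex function $|x|^{p/2}$ lies above its tangents at $1$ and at $w$. Hence
\[
|z|^{p/2}\ge(1+\xi)_+\ge\bar z,\qquad|1+w-z|^{p/2}\ge w^{p/2}(1-\xi/w)_+ .
\]
For $m>0$, let $F(m)=m(1-\xi/m)_+^2-m$. This equals $-m$ for $m\le\xi$ and $-2\xi+\xi^2/m$ for $m\ge\xi$, so $F$ is nonincreasing. Since $w\le q-1=w^{p-1}$,
\[
|1+w-z|^p-w^p\ge w^{p-1}F(w)\ge(q-1)F(q-1)=(q-1-\xi)_+^2-(q-1)^2 .
\]
It remains to note that $(q-1-\xi)_+\ge q-\bar z\ge0$.
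\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower} for $p>2$]
Take $s=2t+10$ and $n=s+t$, so that $q^t\le D\le2q^t$. We may assume that $\sqrt D\ge800pq$. Let $\mu$ be uniform on $\{\one_U:U\in\cU\}$. With $w$ as in Lemma~\ref{lem:compare}, put $a_H=(1+w)\one_H$ and $\ell=k-h$. For $H\subset U$, the distance $r_0=\|a_H-\one_U\|_p$ satisfies
\[
r_0^p=hw^p+\ell=(1+w)\ell,\qquad k\le2\ell\le r_0^p\le q\ell .
\]
Set
\[
\theta=\frac{D^{-1/p}}{100pq},\qquad m=\Bigl\lceil\frac{3D}4\Bigr\rceil,\qquad r^p=r_0^p+\ell(m\theta^p-\theta),\qquad\eps_1=\frac{3D}{8|\cU|}.
\]
Let $E$ be any set of at most $N=|\cU|/8$ points.

\smallskip\noindent\emph{1. Choosing the subspace.}
For a vector $z$, define $\bar z$ by applying Lemma~\ref{lem:compare} to each coordinate. Let $S\supseteq H$ be a set of coordinates. We use the second inequality of the lemma on $H$ and the first on $S\setminus H$. Since $h(q-1)^2+\ell=(q-1)k$, this gives
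\begin{equation}\label{eq:transfer}
\sum_{x\in S}|a_H(x)-z_x|^p-r_0^p\ \ge\ \sum_{x\in S}\bigl(q\one_H(x)-\bar z_x\bigr)^2-(q-1)k .
\end{equation}
Say that $H$ and $z$ are \emph{near} if $\|a_H-z\|_p^p\le r_0^p+0.1k$. By \eqref{eq:transfer}, this implies $\|q\one_H-\bar z\|_2^2\le(q-0.9)k$.

The sets $A=\{q\one_H\}$ and $Y=\{\one_U\}$ form a $(q,k)$-system of degree $D$. For (S2), distinct members of $\cU$ share at most $h$ points, and two members of $\cH$ that lie in no common $U$ share at most $h/q^2$ points. For (S3), the vectors $\chi_H=q\one_H-\one_U$ with $H\subset U$ have coordinate sum zero, and $\ip{\chi_H}{\chi_{H'}}=q^2|H\cap H'|-k\le0$ for $H\ne H'$. Lemma~\ref{lem:rigid} gives $U(z)\in\cU$ that contains all but $250q^2D$ of the subspaces near $z$.

We also claim that all but $qD$ of the hyperplanes $H\subset U(z)$ satisfy
\begin{equation}\label{eq:nogain}
\sum_{x\in U(z)}|a_H(x)-z_x|^p\ge r_0^p-k/D .
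\end{equation}
Let $v=(\bar z_x-1)_{x\in U(z)}$. For $S=U(z)$, the right-hand side of \eqref{eq:transfer} equals $\|v\|_2^2-2\ip{\chi_H}v$. If \eqref{eq:nogain} fails, then
\[
2\ip{\chi_H}v>\|v\|_2^2+k/D\ge2\|v\|_2\sqrt{k/D}.
\]
On the other hand, applying \eqref{eq:frame} to $v$ minus its mean gives $\sum_H\ip{\chi_H}v^2\le qk\|v\|_2^2$. The claim follows.

Call $H$ \emph{exceptional} for $z$ if it is near $z$ and either $H\not\subset U(z)$ or \eqref{eq:nogain} fails. A uniformly random $H\in\cH$ is exceptional for some $z\in E$ with probability at most
\[
\frac{251q^2DN}{|\cH|}=\frac{251q^2D^2}{8K}\le126\,q^{-8}<\frac12 .
\]
The expected number of $z\in E$ with $H\subset U(z)$ is at most $NK/|\cH|=D/8$. We can therefore fix a subspace $H$ that is exceptional for no point of $E$ and is near at most $D/4$ of them.

\smallskip\noindent\emph{2. Moving the center.}
Choose distinct $U_1,\dots,U_m\supset H$, none of which equals $U(z)$ for a point $z\in E$ near $H$. The sets $S_j=U_j\setminus H$ have size $\ell$. They are disjoint from one another and from each such $U(z)$. For independent uniform signs $\sigma_j$, let
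\[
a=a_H+\theta\sum_{j=1}^m\sigma_j\one_{S_j}.
\]
If $\sigma_j=+1$, then
\[
\|a-\one_{U_j}\|_p^p=hw^p+\ell(1-\theta)^p+\ell(m-1)\theta^p\le r^p.
\]
Hence $\mu(B(a,r))\ge\eps_1$ with probability at least $1/2$.

Let $z\in E$ be near $H$, and let $\theta\zeta_j$ be the average of $z$ on $S_j$. By Jensen's inequality and the bound $x^{p/2}\ge1+\frac p2(x-1)$,
\[
\sum_{x\in S_j}|a_x-z_x|^p\ge\ell\theta^p|\sigma_j-\zeta_j|^p\ge\ell\theta^p\bigl(1-p(\sigma_j\zeta_j-\zeta_j^2/2)\bigr).
\]
Since $\Ex\exp(\sigma_j\zeta_j-\zeta_j^2/2)\le1$, the sum $\sum_j(\sigma_j\zeta_j-\zeta_j^2/2)$ exceeds $\log D$ with probability at most $1/D$. There are at most $D/4$ near points. We can thus fix signs for which $\mu(B(a,r))\ge\eps_1$ and all these sums are at most $\log D$.

\smallskip\noindent\emph{3. The enlarged ball misses the net.}
For $z\in E$ near $H$, adding \eqref{eq:nogain} to the last estimate gives
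\[
\|a-z\|_p^p\ge r^p+\ell\theta-k/D-p\ell\theta^p\log D .
\]
We have $k/D\le\ell\theta/4$, because $k\le2\ell$ and $D^{1-1/p}\ge\sqrt D\ge800pq$. Also, $p\theta^{p-1}\log D\le(\log D)/(100q\sqrt D)\le1/4$. Next,
\[
\|a-a_H\|_p=\theta(m\ell)^{1/p}\le\frac{r_0}{100pq},\qquad r^p\le r_0^p+\|a-a_H\|_p^p\le2q\ell .
\]
It follows that $\|a-z\|_p^p\ge r^p(1+\theta/(4q))$. Using $(1+x)^{1/p}\ge1+x/(2p)$ for $x\in[0,1]$, we get $\|a-z\|_p\ge r(1+\theta/(8pq))$.

If $z$ is not near $H$, the same inequality gives $\|a_H-z\|_p\ge r_0(1+\frac1{20pq})$. Since $r\le r_0(1+\frac1{100pq})$,
\[
\|a-z\|_p\ge r_0\Bigl(1+\frac4{100pq}\Bigr)\ge r\Bigl(1+\frac2{100pq}\Bigr)\ge r(1+\theta).
\]

In both cases $\|a-z\|_p>(1+\eta)r$, provided that $\eta\le q^{-2-t/p}/(1600p^2)$. Thus every $\eps_1$-net with margin $\eta$ has more than $N$ points. Finally,
\[
\eps_1\ge\frac1{|\cU|}\ge q^{-(3t+10)(2t+11)}\ge q^{-169t^2},\qquad\eps_1N\ge\frac3{64}\,q^t,
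\]
and Lemma~\ref{lem:copies} completes the proof.
\end{proof}

\subsection{Nearly flat neighborhoods and midpoints}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
For $a\in A$ and $y\in\supp\mu$, put $f_a(y)=+1$ if $\|a-y\|\le r$ and $\dist(y,V_a)^2\le\tau$. Put $f_a(y)=-1$ if $\|a-y\|^2>r^2+\gamma$, and $f_a(y)=\star$ otherwise. Suppose that all $\pm1$ patterns are realized on $y_1,\dots,y_m$, where $m\ge4(d+2)$. By (F1), it suffices to show that $m\le1024\tau/\gamma^2$.

Place the origin at a center that realizes the all-positive pattern. Then $\|y_i\|\le1$, and $y_i=v_i+w_i$, where $\|w_i\|^2\le\tau$ and the $v_i$ lie in an affine subspace of dimension at most $d$. The map $x\mapsto\sum_ix_iw_i$ has squared Hilbert--Schmidt norm at most $m\tau$. Its operator norm is therefore at most $2\sqrt\tau$ on a subspace of $\R^m$ of codimension at most $m/4$. Inside this subspace, impose
\[
\sum_ix_i=0,\qquad\sum_ix_iv_i=0,\qquad\sum_ix_i\|y_i\|^2=0 .
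\]
This adds at most $d+2\le m/4$ to the codimension. Taking an extreme point, we find a solution $x\in[-1,1]^m$ with $\|x\|_1\ge m/2$.

Choose $a\in A$ with $f_a(y_i)=-1$ when $x_i>0$, and $f_a(y_i)=+1$ otherwise. Some label is $+1$, so $\|a\|\le2$. The positive entries of $x$ sum to at least $m/4$. Therefore
\[
\frac{\gamma m}4\le\sum_ix_i\bigl(\|a-y_i\|^2-r^2\bigr)=-2\Bigl\langle a,\sum_ix_iw_i\Bigr\rangle\le8\sqrt{\tau m},
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Upper bound.}
Let $A$ and $\supp\mu$ be finite, as in Section~\ref{sec:prelim}. For $j\ge0$, put $\tau_j=2^j\eta$ and $m_j=\eps(j+1)/(j+2)$. Assign to $a\in A$ the least $j$ for which some ball $Z_a$ of radius $\sqrt{\tau_j}$ satisfies $\mu(Z_a\cap B(a,1))\ge m_j$. This condition holds once $\tau_j\ge1$, so the assigned index has $\tau_j\le2$. Let $A_j$ be the set of centers with index $j$.

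We apply Lemma~\ref{lem:flat} to each $A_j$ after the embedding (F4). We take $V_a$ to be the image of the center of $Z_a$, so that $d=0$ and $\tau=\tau_j^{p/2}$. For $A_0$, we use $r=1$, $\gamma=\eta$, and $\delta=\eps/2$.

Let $j\ge1$ and $a\in A_j$. By minimality, every ball of radius $\sqrt{\tau_{j-1}}$ meets $B(a,1)$ in mass less than $m_{j-1}$. Hence independent points $y,y'\sim\mu$ both lie in $Z_a\cap B(a,1)$ and satisfy $\|y-y'\|_p^2>\tau_j/2$ with probability at least
\[
m_j(m_j-m_{j-1})=\eps^2/(j+2)^2 .
\]
On this event, their midpoint $z$ lies in $Z_a$. By (F5), it also satisfies $\|a-z\|_p^p\le1-\gamma_j$, where $\gamma_j=(p-1)\tau_j/16$. We apply the lemma to the law of $z$, with $r^2=1-\gamma_j$ and $\gamma=\gamma_j$.

Every $a\in A$ is now within distance $1+\eta$ of a chosen point. The number of points is at most
\[
C_p\sum_{j\ge0}\frac{(j+2)^2}{\eps^2}\,\tau_j^{p/2-2}\log\frac{j+2}\eps
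\le\frac{C_p}{\eps^2\eta^{2-p/2}}\log\frac1\eps .
\]

\smallskip\noindent\emph{Lower bound.}
We simplify the halfspace construction of \cite{AHMW}. By Lemma~\ref{lem:copies}, we may assume that $m=\lfloor1/(32\eta)\rfloor\ge1$. Let $y=\sigma/(4m)$, with $\sigma$ uniform in $\{-1,+1\}^m$. For a unit vector $a\in\R^m$, the variable $\ip a\sigma$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, it is at least $1/4$ with probability at least $(15/16)^2/6>1/8$. On that event, $\|a-y\|_2^2\le1-1/(16m)=:r^2$.

Any set of fewer than $m$ points is orthogonal to some unit vector $a\in\R^m$. Its distance from $a$ is then at least $1>(1+\eta)r$. Now apply Lemma~\ref{lem:copies} with $\eps_1=1/8$.
\end{proof}

\subsection{Hypercontractive reweighting}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Assume that both marginals of $\rho$ have full support. Put $\alpha=1+T/(T+1)$. Then $(2-\alpha)/(\alpha-1)=1/T$, and the conjugate exponent of $\alpha$ is $\alpha(1+1/T)$. Let $\phi,\psi\ge0$ attain
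\[
\Lambda=\max\bigl\{\Ex_\rho[\phi(a)\psi(y)]:\ \|\phi\|_{L_2(\rho_A)}=\|\psi\|_{L_\alpha(\rho_Y)}=1\bigr\}.
\]
Constant functions show that $\Lambda\ge1$. The equality case of H\"older's inequality gives
\[
\Ex_\rho[\psi\mid a]=\Lambda\phi(a),\qquad\Ex_\rho[\phi\mid y]=\Lambda\psi(y)^{\alpha-1}.
\]
Define $\pi(a,y)=\rho(a,y)\phi(a)\psi(y)/\Lambda$. Its marginals are $\pi_A=\phi^2\rho_A$ and $\pi_Y=\psi^\alpha\rho_Y$. Since $\Ex_\rho[\phi\mid y]\le M\Ex_{\rho_A}\phi\le M$, we have $\psi^{\alpha-1}\le M$, and hence $\psi^{2-\alpha}\le L$.

\smallskip\noindent\emph{1. Transition probabilities.}
On the support of $\pi$, the two ratios in the statement are
\[
R_1=\frac{\psi}{\Lambda\phi}\qquad\text{and}\qquad R_2=\frac{\phi}{\Lambda\psi^{\alpha-1}}.
\]
Thus $R_1R_2\le\psi^{2-\alpha}\le L$. Both are likelihood ratios, so $\Ex_\pi[1/R_i]\le1$. It follows that $\Ex_\pi R_1\le L\,\Ex_\pi[1/R_2]\le L$, and likewise for $R_2$.

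\smallskip\noindent\emph{2. Hypercontractivity.}
From now on, norms of functions refer to the marginals of $\pi$. By the maximality of $\Lambda$,
\[
|\Ex_\pi[f(a)g(y)]|\le\Lambda^{-1}\Ex_\rho\bigl[\phi|f|\cdot\psi|g|\bigr]\le\|f\|_2\|g\|_\alpha .
\]
Hence $\|Pg\|_2\le\|g\|_\alpha$, and by duality $\|Qg\|_{\alpha(1+1/T)}\le\|g\|_\alpha$. For $u\ge\alpha$, Jensen's inequality gives $|Qg|^{u/\alpha}\le Q(|g|^{u/\alpha})$, so $\|Qg\|_{u(1+1/T)}\le\|g\|_u$. Let $j=\lceil T\log_2T\rceil$. Since $(1+1/T)^j\ge T$, iterating from $u=2$ yields
\begin{equation}\label{eq:hyper}
\|Q^jg\|_{2T}\le\|g\|_2 .
\end{equation}

\smallskip\noindent\emph{3. Counting eigenvalues.}
With sums taken over the support of $\pi$,
\[
\tr Q^2\le\tr Q=\sum\frac{\pi(a,y)^2}{\pi_A(a)\pi_Y(y)}
=\sum\frac{\rho(a,y)^2}{\rho_A(a)\rho_Y(y)}\cdot\frac{\psi(y)^{2-\alpha}}{\Lambda^2}\le ML\le M^2 .
\]
Let $g_y$ be the density of $Q(y,\cdot)$ with respect to $\pi_Y$. Then $\|g_y\|_1=1$ and $\Ex_y\|g_y\|_2^2=\tr Q^2$. By H\"older's inequality and \eqref{eq:hyper},
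\[
|Q^{j+1}g(y)|=|\ip{g_y}{Q^jg}|\le\|g_y\|_{2T/(2T-1)}\|g\|_2\le\|g_y\|_2^{1/T}\|g\|_2 .
\]
Therefore
\[
\tr Q^{2j+2}=\Ex_y\sup_{\|g\|_2\le1}|Q^{j+1}g(y)|^2\le\Ex_y\|g_y\|_2^{2/T}\le(\tr Q^2)^{1/T}\le L^2 .
\]
At most $L^2\lambda^{-(2j+2)}$ eigenvalues can be $\lambda$ or larger, and $2j+2\le4T\log_2T$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We take $C_p=169\bar p^2(2\bar p+3)$. If $\beta=2$, the exponent $\bar p-C_p/\beta$ is negative, and Lemma~\ref{lem:copies} suffices. So assume that $\eps=\eta^\beta$. Put
\[
b=\bar p\log_2\frac1\eta,\qquad j=\Bigl\lceil\frac{169b^2}{\log_2(1/\eps)}\Bigr\rceil,\qquad q=2^j\le2\eta^{-169\bar p^2/\beta}.
\]
Let $t$ be the largest integer with $\eta\le c_pq^{-2-t/\bar p}$, where $c_p$ is the constant in Proposition~\ref{prop:lower}. By maximality,
\[
q^{t-2}\ge(c_p/\eta)^{\bar p}\,q^{-2\bar p-3}\ge c_p^{\bar p}\,2^{-2\bar p-3}\,\eta^{-\bar p+C_p/\beta}.
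\]
It remains to show that $W_p(\eps,\eta)\ge c_pq^{t-2}/\eps$. For $t\le0$, this follows from Lemma~\ref{lem:copies}. For $t\ge1$, we have $tj\le b$, so $169t^2j\le169b^2/j\le\log_2(1/\eps)$. Thus $\eps\le q^{-169t^2}$, and Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
As in Section~\ref{sec:prelim}, let $A$ and $Y=\supp\mu$ be finite, with $\mu(B(a,1))\ge\eps$ for every $a\in A$. We work in their linear span. Set
\[
T=\lceil12\beta\rceil,\qquad\lambda=\eta^{1/(8T\log_2T)},\qquad L=(16/\eps^2)^{1/T},\qquad R=L^2\lambda^{-4T\log_2T}.
\]
Since $\eps\ge\eta^\beta$ and $T\ge24$, we have $L^3\le2\eta^{-1/2}$. Consequently,
\begin{equation}\label{eq:params}
L\lambda^{-4}\le LR\le2/\eta\le2\lambda/\eta^2 .
\end{equation}
We cover $A$ by $O\bigl(\frac\lambda{\eps\eta^2}\log\frac1{\eps\eta}\bigr)$ balls of radius $1+\eta$, which proves the theorem. If $\lambda>1/4$, this follows from Lemma~\ref{lem:flat} with $V_a=\{a\}$ and $\tau=1$. Assume that $\lambda\le1/4$.

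\smallskip\noindent\emph{1. Flat centers.}
For each $a\in A$, start with $G(a)=Y\cap B(a,1)$. As long as some linear subspace $V$ of dimension at most $R$ satisfies
\begin{equation}\label{eq:peel}
\mu\{y\in G(a):\ \dist(y,V)^2\le32\lambda\}\ge\frac\eps{64L},
\end{equation}
remove these points from $G(a)$. If the total removed mass reaches $\eps/2$, stop and call $a$ \emph{flat}.

There are at most $\lceil32L\rceil\le33L$ rounds, so the subspaces used for a flat center span at most $33LR$ dimensions. Apply Lemma~\ref{lem:flat} with $d=33LR$, $\tau=32\lambda$, $r=1$, $\gamma=\eta$, and $\delta=\eps/2$. By \eqref{eq:params}, this covers all flat centers within our budget.

Let $A'$ be the set of remaining centers, which we may assume is nonempty. For $a\in A'$, we have $\mu(G(a))\ge\eps/2$, and no subspace of dimension at most $R$ satisfies \eqref{eq:peel}. In the next two steps we show that for every distribution $\nu$ on $A'$ there is a point $z$ with
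\begin{equation}\label{eq:claim}
\nu\bigl(B(z,\sqrt{1-2\lambda})\bigr)\ge\frac{\eps\lambda^2}{4L}.
\end{equation}

\smallskip\noindent\emph{2. Reweighting the incidence graph.}
Join $a\in\supp\nu$ to every $y\in G(a)$. The edge set has $(\nu\otimes\mu)$-mass at least $\eps/2$. Repeatedly delete any vertex, on either side, whose current neighborhood has mass less than $\eps/4$. The deleted edges have total mass less than $\eps/2$, so a nonempty graph remains. Let $\rho$ be $\nu\otimes\mu$ conditioned on its edges. Then
\begin{equation}\label{eq:rho}
\rho(y\mid a)\le\frac{4\mu(y)}\eps,\qquad\rho(a\mid y)\le\frac{4\nu(a)}\eps,\qquad\rho\le\frac{16}{\eps^2}\,\rho_A\otimes\rho_Y .
\end{equation}
Let $\pi$ be given by Theorem~\ref{thm:reweight}, with operators $P$ and $Q$. Probabilities and expectations below refer to $\pi$.

Let $P$ and $Q$ act coordinatewise on vector-valued functions, and let $f(y)=y$. Let $w$ be the projection of $f$ onto the eigenspaces of $Q$ with eigenvalues below $\lambda$. The function $f-w$ is a combination, with vector coefficients, of at most $R$ scalar eigenfunctions. Its values therefore lie in a linear subspace $V$ of dimension at most $R$. Put $\omega^2=\Ex\|w(y)\|^2$.

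We claim that $\omega\ge4\sqrt\lambda$. Otherwise, Markov's inequality shows that $\dist(y,V)^2\le32\lambda$ with probability at least $1/2$. It also shows that $\pi(y\mid a)\le4L\rho(y\mid a)$ with probability at least $3/4$. For some $a$, both events hold with conditional probability at least $1/4$. By \eqref{eq:rho}, the corresponding points $y\in G(a)$ have $\mu$-mass at least $\eps/(64L)$. This is \eqref{eq:peel}, a contradiction.

\smallskip\noindent\emph{3. Improving the centers.}
By convexity, $\|Pf(a)-a\|\le1$. Also, $\Ex\|Pw(a)\|^2=\ip w{Qw}\le\lambda\omega^2$. Hence
\[
\Ex\ip{w(y)}{y-a}=\ip w{(I-Q)f}+\Ex\ip{Pw(a)}{Pf(a)-a}
\ge(1-\lambda)\omega^2-\sqrt\lambda\,\omega\ge\frac{\omega^2}2 .
\]
For $z(y)=y-w(y)/2$, it follows that
\[
\Ex\|z(y)-a\|^2=\Ex\|y-a\|^2-\Ex\ip{w(y)}{y-a}+\frac{\omega^2}4\le1-\frac{\omega^2}4\le1-4\lambda .
\]
By Markov's inequality, $\|z(y)-a\|^2\le1-2\lambda$ with probability at least $2\lambda$, and $\pi(a\mid y)\le(L/\lambda)\rho(a\mid y)$ with probability at least $1-\lambda$. For some $y$, both events hold with conditional probability at least $\lambda$. By \eqref{eq:rho}, the point $z=z(y)$ satisfies \eqref{eq:claim}.

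\smallskip\noindent\emph{4. Rounding the improved cover.}
Balls have only finitely many traces on $A'$. By \eqref{eq:claim} and the minimax theorem, there is a finitely supported distribution $\mu'$ such that
\[
\mu'\bigl(B(a,\sqrt{1-2\lambda})\bigr)\ge\frac{\eps\lambda^2}{4L}\qquad\text{for every }a\in A'.
\]
Apply Lemma~\ref{lem:flat} to $\mu'$ with $V_a=\{a\}$, $\tau=1$, $r^2=1-2\lambda$, and $\gamma=2\lambda$. By \eqref{eq:params}, it covers $A'$ by
\[
O\Bigl(\frac L{\eps\lambda^4}\log\frac L{\eps\lambda}\Bigr)=O\Bigl(\frac\lambda{\eps\eta^2}\log\frac1{\eps\eta}\Bigr)
\]
unit balls. Together with Step 1, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Write $x=\log(1/\eta)$. If $\log(1/\eps)\ge x^2$, then $\beta\ge x$, so $\eta^{C_p/\beta}\ge e^{-C_p}$ and part (i) gives the first claim.

For the second, let $c'$ be the constant in the exponent in part (ii), and take $c=c'/3$. For large $x$, the hypothesis gives $\beta\le cx/\log^2x$, and so $\beta\log\beta\le cx/\log x$. Hence $\eta^{c'/(\beta\log\beta)}\le x^{-3}$, while $\log(1/(\eps\eta))\le x^2$. Part (ii) now gives $\eps\eta^2W_2(\eps,\eta)=O(1/x)$.
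\end{proof}

\paragraph{Use of AI tools.}
This paper was prepared by an AI system. The proofs have not been refereed or formally verified.

\begin{thebibliography}{AHMW26}

\bibitem[ABS15]{ABS}
S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62(5), 2015.

\bibitem[AHHM21]{AHHM}
N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[AHMW26]{AHMW}
N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem[BBH+12]{BBHKSZ}
B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.

\bibitem[BCL94]{BCL}
K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.

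\bibitem[BCT25]{BCT}
R. Bourneuf, P. Charbit, and S. Thomass\'e. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. In \emph{FOCS}, 2025. arXiv:2504.02992.

\bibitem[CKL22]{CKL}
V. Cohen-Addad, Karthik C. S., and E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. In \emph{SODA}, 2022.

\bibitem[HST20]{HST}
S. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. In \emph{FOCS}, 2020. arXiv:1911.10304.

\bibitem[HW87]{HW}
D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem[IJN26]{IJN}
G. Ivanov, A. Jung, and M. Nasz\'odi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

\bibitem[IK26]{IK}
G. Ivanov and V. Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093, 2026.

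\bibitem[Kas77]{Kashin}
B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.

\bibitem[KMS18]{KMS}
S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. In \emph{FOCS}, 2018.

\bibitem[Lew78]{Lewis}
D. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.

\bibitem[LSV86]{LSV}
L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

\bibitem[Sch38]{Schoenberg}
I. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem[Spe85]{Spencer}
J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

\end{thebibliography}
\end{document}
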